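# On the Sharp Finite-Width Equivalence between Neural Network and Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Nguyen and Weng (2021) proposed that a wide neural network (NN) trained with a regularized hinge loss behaves like the support vector machine (SVM) of its Neural Tangent Kernel (NTK). Their finite-width bound needs a smooth loss and a smooth activation, so it covers neither the SVM nor ReLU networks. We remove both restrictions. A deep ReLU network of width $m$, trained with any convex Lipschitz loss and an $\ell_2$ penalty centered at its initialization, stays within $O(m^{-1/4})$ of the NTK kernel machine for all time. The bound does not involve the sample size, the input dimension or any eigenvalue, and the width need only be logarithmic in the sample size. We prove a matching lower bound for the hinge loss at every depth. For smooth activations and the empirical kernel we obtain the rate $\tilde O(m^{-1/2})$, again without smoothness of the loss. Finally, we analyze the output-layer penalty of Chen et al. Under this penalty the network approaches the SVM of the neural network Gaussian process (NNGP) kernel rather than that of the NTK, and remains close to it for all times $o(m)$.

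## 1 Introduction

A sufficiently wide NN trained with the squared loss is close to kernel regression with the NTK [1, 2, 3]. For classification, the natural counterpart of kernel regression is the SVM. Chen et al. [4] observed that an $\ell_2$ regularized NN and an $\ell_2$ regularized kernel machine (KM) obey the same evolution equation whenever the tangent kernel is constant. They concluded that the infinitely wide soft margin NN is the NTK SVM [4, Theorem 3.4], and they bounded the difference between NN and KM at width $m$ by $O(\log m/\sqrt m)$ [4, Theorem 3.5].

This bound has three limitations. Its prefactor is exponential in the smoothness constant of the loss, which is infinite for the hinge loss. It requires twice differentiable layers. It also assumes, rather than proves, that the weights stay in a ball of fixed radius. Plenk et al. [5] recently obtained a bound for all times by centering the penalty at the initialization, but they too require a smooth loss and a smooth activation, and they fix the data set. Our contributions are the following.

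- We prove a finite-width equivalence for deep ReLU networks and all convex Lipschitz losses, including those of the SVM and of support vector regression. The error is $O(m^{-1/4})$ uniformly in time, with a constant that is polynomial in the inverse regularization and independent of the data (Theorem 3.1). For the hinge loss this rate is optimal up to a constant factor (Theorem 3.2).

- For smooth activations and the empirical kernel, we show that the rate $\tilde O(m^{-1/2})$ of [4, 5] needs no smoothness of the loss (Theorem 3.3).

- We determine the infinite-width dynamics under the output-layer penalty of [4], with finite-width bounds (Theorem 3.4). The tangent kernel is not constant, and the limit is the NNGP SVM. A change of penalty is therefore necessary for the equivalence with the NTK SVM.

## 2 Related Works and Background

### 2.1 Related Works

**Regularized training in the kernel regime.** Hu et al. [6] used a penalty on the distance to initialization to connect wide networks with kernel ridge regression. Clerico and Guedj [7] derived the corresponding infinite-width dynamics for general losses. The closest quantitative result is [5, Theorem 3.1]. For a fixed data set, a smooth activation and a convex $C^2$ loss, it bounds the distance to the linearized network by $O((\log m)^c/\sqrt m)$ for all time. Boix-Adserà and Littwin [8] give tight lazy training bounds for smooth models with the unregularized squared loss. Lewkowycz and Gur-Ari [9] found that weight decay on all layers makes the whole NTK decay. In Theorem 3.4 this mechanism affects only the hidden-layer part of the kernel.

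**Linearization of ReLU networks.** Estimates over a whole parameter ball [10, 11] give a linearization error $\tilde O(m^{-1/6})$. In our comparison argument this would yield only $\tilde O(m^{-1/12})$. Like these works we control changes of the activation pattern, but we do so near the trajectory of the KM. Using convexity of the loss to compare the weights with a reference point is familiar from [11, 12], where it gives bounds on the risk. We use a moving reference and obtain bounds on individual predictions.

**Approximate kernels in SVMs.** Cortes et al. [13] and Sutherland and Schneider [14] give upper bounds on the change of an SVM under a perturbation of its kernel. These concern minimizers of convex problems and do not address the training of a network.

### 2.2 Neural Networks and Tangent Kernel

We consider $L\ge1$ fully connected hidden layers of width $m$. With $\kappa=\sqrt{2/m}$ and $w=(W^1,\dots,W^L,a)$, set
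$$h^0=x\in\mathbb R^d,\qquad z^l=W^lh^{l-1},\qquad h^l=\kappa\,\sigma(z^l),\qquad F(w,x)=\langle a,h^L\rangle .$$
The initialization $w_0$ has i.i.d. $\mathcal N(0,1)$ entries. The activation $\sigma$ is either ReLU or *smooth*, which here means that $\sigma\in C^3$ and $|\sigma(0)|,|\sigma'|,|\sigma''|,|\sigma'''|\le1$. Norms without a subscript are Euclidean or Frobenius.

Write $W^{L+1}=a^\top$ and $b^{L+1}=1$. Backpropagation computes
$$q^l=(W^{l+1})^\top b^{l+1},\qquad b^l=\kappa D^lq^l,\qquad G=\big(b^l(h^{l-1})^\top\big)_{l=1}^{L+1},$$
where $D^l=\operatorname{diag}\sigma'(z^l)$. At a ReLU kink, any value in $[0,1]$ is allowed. Let $\partial F(w,x)$ be the convex hull of the possible $G$, and let $\Phi(x)$ be the value of $G$ at $w_0$, taking the value $0$ at kinks. The empirical tangent kernel is $\hat\Theta(x,x')=\langle\Phi(x),\Phi(x')\rangle$. It splits over the layers as $\hat\Theta=\sum_{l=1}^{L+1}\hat\Theta^l$.

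For ReLU the limits are explicit [2, 15]. Let $\theta_0$ be the angle between unit vectors $x,x'$, and let $\theta_l=\varphi(\theta_{l-1})$, where $\varphi(\theta)=\arccos\big((\sin\theta+(\pi-\theta)\cos\theta)/\pi\big)$. Define
$$\Theta^l(x,x')=\cos\theta_{l-1}\prod_{j=l}^{L}\Big(1-\frac{\theta_{j-1}}\pi\Big), \tag{1}$$
and extend by positive homogeneity. The NTK is $\Theta=\sum_l\Theta^l$, the NNGP kernel is $\Sigma=\Theta^{L+1}$, and the hidden-layer part is $H=\Theta-\Sigma$.

### 2.3 Kernel Machines and Subgradient Optimization

**Assumptions.** The inputs $x_1,\dots,x_n$ and the test point $x$ are deterministic and have norm at most one. Each loss $\ell_i=\ell(\cdot,y_i)$ is convex and $\rho$-Lipschitz. Examples are the hinge, $\epsilon$-insensitive and logistic losses. For $\lambda>0$ and $\delta\in(0,1/2)$ we write
$$R=\rho/\lambda,\qquad \operatorname{av}_i=\frac1n\sum_{i=1}^n .$$
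For ReLU, training inputs of norm at most $B$ are covered with $R=B\rho/\lambda$, by homogeneity. The positive constants $C,c$ depend only on $L$ and may change from line to line.

The KM with kernel $K$ minimizes $\frac\lambda2\|g\|_K^2+\operatorname{av}_i\ell_i(g(x_i))$. Its subgradient flow from zero is
$$g_t=\operatorname{av}_i\alpha_i(t)K(\cdot,x_i),\qquad \dot\alpha_i=-\lambda\alpha_i-\bar s_i,\qquad \bar s_i\in\partial\ell_i(g_t(x_i)),\qquad\alpha_i(0)=0. \tag{2}$$
In particular $|\alpha_i|\le R$. By monotonicity of subgradients [16], $g_t$ is unique, and $\|g_t-g_*^K\|_K\le \mathrm e^{-\lambda t}\|g_*^K\|_K$, where $g^K_*$ is the minimizer.

## 3 Main Theoretical Results

Section 3.1 gives the upper bound for ReLU networks and Section 3.2 the matching lower bound. Section 3.3 treats smooth activations, and Section 3.4 treats the output-layer penalty. Table 1 compares the results.

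**Table 1.** Distance between NN and KM at fixed depth, $R$ and confidence.

| Result | Activation | Loss | Penalty | Kernel | Error |
|---|---|---|---|---|---|
| [4] | smooth | smooth, Lipschitz | output layer | $\hat\Theta$ | $\log m/\sqrt m$, if the weights stay in a fixed ball |
| [5] | smooth | convex, $C^2$ | centered | $\hat\Theta$ | $(\log m)^c/\sqrt m$, all $t$, fixed data |
| Thms. 3.1, 3.2 | ReLU | convex, Lipschitz | centered | $\Theta$ | $m^{-1/4}$, all $t$, sharp |
| Thm. 3.3 | smooth | convex, Lipschitz | centered | $\hat\Theta$ | $\log^{3/4}(nm)/\sqrt m$, all $t$ |
| Thm. 3.4 | ReLU | convex, Lipschitz | output layer | $\Sigma+\mathrm e^{-2\lambda t}H$ | $m^{-1/4}\sqrt{\log m}+\sqrt{t/m}$ |

### 3.1 Equivalence for ReLU Networks and Nonsmooth Losses

As in the experiments of [4], we subtract the initial output and set $f(w,x)=F(w,x)-F(w_0,x)$. The objective is $\frac\lambda2\|w-w_0\|^2+\operatorname{av}_i\ell_i(f(w,x_i))$. Write $f_t=f(w_t,\cdot)$. A *trajectory* is a locally absolutely continuous solution, started at $w_0$, of
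$$\dot w_t=-\lambda(w_t-w_0)-\operatorname{av}_is_iG_i,\qquad s_i\in\partial\ell_i(f_t(x_i)),\quad G_i\in\partial F(w_t,x_i), \tag{3}$$
with measurable $s_i,G_i$. Trajectories exist for the three losses above, because the right side is then upper semicontinuous with compact convex values [17]. They need not be unique. Each theorem holds for all trajectories simultaneously.

**Theorem 3.1 (Equivalence for all time).** *Let $\sigma$ be ReLU, let $K=\Theta$ or $K=\hat\Theta$, and suppose that $m\ge C(R^2+\log(n/\delta))$. With probability at least $1-\delta$,*
$$\sup_{t\ge0}|f_t(x)-g_t(x)|\le C\,(R+R^{3/2})\,\frac{\log^{3/4}(2/\delta)}{m^{1/4}} .$$
*If (2) and (3) are replaced by subgradient descent with step size $\eta\le1/\lambda$, the bound holds for all iterations with the additional term $CR\sqrt{\eta\lambda}$.*

The proof is in Appendix C. It never compares the two subgradients $s_i$ and $\bar s_i$, which can differ by a constant even when the outputs are close. Instead we lift the KM to the parameter path $u_t=\operatorname{av}_i\alpha_i(t)\Phi(x_i)$ and estimate $e_t=w_t-w_0-u_t$. In the derivative of $\|e_t\|^2$, the difference of subgradients has a favorable sign up to the linearization error. Lemma B.1 bounds this error by $O(m^{-1/2})$ plus a small multiple of $\|e_t\|^2$, and the penalty absorbs the latter.

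### 3.2 A Matching Lower Bound for the Soft Margin SVM

**Theorem 3.2 (The rate $m^{-1/4}$ is optimal).** *Let $\sigma$ be ReLU, $\ell(z,y)=\max(0,1-yz)$ and $K=\Theta$. There are $B,\lambda,c>0$, depending only on $L$, with the following property. For every sufficiently large $m$ there are $n=4\lceil\sqrt m\rceil$ deterministic labeled inputs of norm at most $B$ and a deterministic unit vector $x_*$ such that, with probability at least $0.9$,*
$$\liminf_{t\to\infty}\ \max_{x\in\{x_*,-x_*\}}|f_t(x)-g_t(x)|\ge c\,m^{-1/4}.$$

The proof is in Appendix D. We place $N\approx\sqrt m$ pairs of points exactly on the margin of the limiting SVM, in such a way that each dual coefficient can move in only one direction. Kernel fluctuations of size $m^{-1/2}$ then move a constant fraction of the coefficients. Their effects add up to order $N^{-1/2}$ at the test points.

### 3.3 Smooth Activations

**Theorem 3.3 (No smoothness of the loss is needed).** *Let $\sigma$ be smooth, $K=\hat\Theta$, $R\ge1$ and $m\ge C(R^2+\log(n/\delta))$. With probability at least $1-\delta$,*
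$$\sup_{t\ge0}|f_t(x)-g_t(x)|\le CR^2\,\frac{\log^{3/4}(nm/\delta)}{\sqrt m}.$$

The proof is in Appendix C. Our comparison takes a square root of the linearization error, so the Hessian bound $\tilde O(m^{-1/2})$ of [18] is not enough. We use a cancellation by parity in the output weights, of the kind found in [19, 20]. The condition $R\ge1$ can always be met by enlarging $\rho$.

### 3.4 Dynamics under the Output-Layer Penalty

Now let $f_t=F(w_t,\cdot)$, where $w_t$ follows the subgradient flow of
$$\tfrac\lambda2\|a\|^2+\operatorname{av}_i\ell_i(F(w,x_i)). \tag{4}$$
Chen et al. write the penalty in the rescaled variable $a/\sqrt m$ and differentiate in that variable, whereas the constancy theorem they quote concerns the variable $a$. Objective (4) is the reading under which their equation $\dot f_t=-\lambda f_t-\operatorname{av}_is_i\hat\Theta(w_t;\cdot,x_i)$ holds exactly with a tangent kernel of order one. Its infinite-width limit turns out to be
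$$\dot g_t=-\lambda g_t-\operatorname{av}_i\bar s_i\,\big(\Sigma+\mathrm e^{-2\lambda t}H\big)(\cdot,x_i),\qquad \bar s_i\in\partial\ell_i(g_t(x_i)),\qquad g_0=f_0. \tag{5}$$

**Theorem 3.4 (Equivalence with the NNGP kernel machine).** *Let $\sigma$ be ReLU, $R\ge1$ and $m\ge C(R^2\log^2m+\log(n/\delta))$. With probability at least $1-\delta$, the flows of (4) and (5) satisfy, for all $t\le cm/(\lambda R^2)$,*
$$|f_t(x)-g_t(x)|\le CR^{3/2}\log^{3/4}(2/\delta)\,\frac{\sqrt{\log m}}{m^{1/4}}+CR^2\sqrt{\frac{\lambda t}m}.$$
*If the data and $\lambda$ are fixed, $t_m\to\infty$ and $t_m/m\to0$, then $f_{t_m}(x)\to g_*^\Sigma(x)$ in probability.*

The proof is in Appendix E. It shows, for smooth activations as well, that $\|a_t-\mathrm e^{-\lambda t}a_0\|\le CR$. The weights therefore travel a distance of order $\sqrt m$ in constant time, and the ball hypothesis of [4] fails for (4).

The conclusion of [4, Theorem 3.4] also fails for (4). Take the hinge loss, one unit input $x_1$ with label $+1$, and $\lambda>L+1$. The NTK SVM predicts $(L+1)/\lambda$ at $x_1$, while the network approaches $1/\lambda$.

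**Remark 3.1 (The horizon $o(m)$ cannot be extended to all times of order $m$).** In this example take $L=1$ and $\lambda=4$, so that $g_*^\Sigma(x_1)=1/4$. While $f=f_t(x_1)<1$, the flow gives $\frac d{dt}\|h^1\|^2=4f/m$ and $\dot f\ge-4f+\|h^1\|^2$. Suppose that $|f-1/4|\le1/8$ throughout $[m,6m]$. Then $\|h^1\|^2\ge2$ and $\dot f\ge1/2$ on $[5m,6m]$, which is a contradiction.

## 4 Discussion

### 4.1 Robustness Certificates at Finite Width

Chen et al. certify robustness by bounding a KM from below on a neighborhood of an input. To transfer such a certificate to a finite network, one needs an approximation that is uniform in the input.

**Corollary 4.1.** *In the setting of Theorem 3.1, let $K=\Theta$, $R\ge1$ and $m\ge C(R^2+d\log m+\log(n/\delta))$. With probability at least $1-\delta$,*
$$\sup_{t\ge0}\sup_{\|x\|\le1}|f_t(x)-g_t(x)|\le\varepsilon_m:=CR^{3/2}\big(d\log m+\log(2/\delta)\big)^{3/4}m^{-1/4}.$$
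*Hence $f_t>0$ on every subset of the unit ball on which $g_t>\varepsilon_m$.*

The proof is at the end of Appendix C.

### 4.2 Scope of the Results

We treat fully connected networks of fixed depth, whereas [4] also allows convolutional and residual layers. We require convexity, which holds for every loss listed in [4], and Theorem 3.3 uses a third derivative of the activation. As in [4, Theorem 3.5], the loss must be Lipschitz. Theorem 3.2 is a worst-case statement about the limiting NTK, with data that depend on $m$. We do not claim that $m^{-1/4}$ is optimal for a fixed data set or for the empirical kernel.

## 5 Conclusion and Future Works

With a penalty centered at the initialization, the worst-case distance between a deep ReLU network and its NTK SVM has exact order $m^{-1/4}$. With a penalty on the output layer, the relevant SVM is that of the NNGP kernel. It remains to find the optimal dependence on $1/\lambda$ and on the depth, and to describe the flow of (4) at times proportional to the width.

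# Appendices

## A The Network at Initialization

### A.1 Notation and Basic Bounds

For ReLU we may assume that all inputs are unit vectors. Indeed, replacing $x_i$ by its direction and $\ell_i(z)$ by $\ell_i(\|x_i\|z)$ changes neither $w_t$ nor $g_t$. Let $\mathcal X$ consist of the training inputs and at most two test points, and put $\Phi_i=\Phi(x_i)$. A subscript $0$ denotes a value at initialization, and $\Delta$ denotes the change from that value. The *hidden part* of a parameter vector consists of its first $L$ blocks, and $W$ is the hidden part of $w$.

Let $\Omega_h$ be the event that $\|W_0^l\|_{\rm op}\le3\sqrt m$ for $2\le l\le L$ and $\|W_0^1x\|\le3\sqrt m$ for $x\in\mathcal X$. For ReLU we also require $\|h_0^l(x)\|\ge1/2$ for all $l$ and $x\in\mathcal X$. Put $\Omega=\Omega_h\cap\{\|a_0\|\le3\sqrt m\}$. Gaussian concentration [21] gives $\mathbb P(\Omega^c)\le Cn\mathrm e^{-cm}$.

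On $\Omega_h$, if $\|\Delta W\|\le\sqrt m$, then induction over the layers gives, for $x\in\mathcal X$ and $l\le L$,
$$\|h^l\|\le C,\qquad\|\Delta z^l\|+\sqrt m\,\|\Delta h^l\|\le C\|\Delta W\|,\qquad\|q^l\|+\sqrt m\,\|b^l\|\le C\|a\|. \tag{6}$$
In particular $\|G\|\le C$ on $\Omega$ whenever $\|\Delta w\|\le\sqrt m$.

For a direction $u=(U^1,\dots,U^{L+1})$, define the linear response of $z^l(x)$ by
$$p^1[u]=U^1x,\qquad p^{l+1}[u]=\kappa W_0^{l+1}D_0^l\,p^l[u]+U^{l+1}h_0^l\qquad(l<L).$$

**Lemma A.1.** *Condition on hidden weights in $\Omega_h$, and let $x\in\mathcal X$ and $l\le L$. Each of the vectors $\kappa q_0^l$ and $p^l[\Phi_i]$ has the form $Ma_0$ for a fixed matrix $M$ with $\|M\|_{\rm op}\le C/\sqrt m$. In particular, its coordinates are centered Gaussian variables of variance at most $C/m$.*

*Proof.* Both $\kappa q_0^l$ and the hidden part of $\Phi_i$ are linear in $a_0$, with operator norm at most $C/\sqrt m$ by (6). The linear map $p^l$ uses only the hidden part of its argument, does not depend on $a_0$, and has norm at most $C$. ∎

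### A.2 Concentration of the Kernel

The next estimate is of a known type. We include a proof, which tracks angles as in [22] and uses Gaussian conditioning as in [2].

**Lemma A.2.** *Let $\sigma$ be ReLU, let $x,x'$ be unit vectors, and let $1\le k\le cm$. With probability at least $1-C\mathrm e^{-k}$, we have $|\hat\Theta^l-\Theta^l|(x,x')\le C\sqrt{k/m}$ for all $l$. Moreover, for $x,x'\in\mathcal X$ and all $k\ge1$,*
$$\|\mathbf 1_\Omega(\hat\Theta^l-\Theta^l)(x,x')\|_{L^k}\le C\sqrt{k/m}.$$

*Proof.* Put $\varepsilon=\sqrt{k/m}$, drop the subscript $0$, and use primes for quantities at $x'$. Each estimate below fails with probability at most $C\mathrm e^{-k}$.

*Forward pass.* Condition on the layers before $l$. Let $\nu,\nu'$ be the directions of $h^{l-1},h'^{l-1}$, and let $\hat\theta_{l-1}$ be their angle. The three variables
$$\|\kappa\sigma(W^l\nu)\|,\qquad\|\kappa\sigma(W^l\nu')\|,\qquad\|\kappa\sigma(W^l\nu)-\kappa\sigma(W^l\nu')\|$$
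are $2\kappa$-Lipschitz in $W^l$. They therefore lie within $C\varepsilon$ of their $L^2$ norms, which are $1$, $1$ and $2\sin(\varphi(\hat\theta_{l-1})/2)$. Both $\hat\theta_l$ and $\varphi(\hat\theta_{l-1})$ lie in $[0,\pi/2]$, so $\hat\theta_l=\varphi(\hat\theta_{l-1})+O(\varepsilon)$. The triangle inequality for the third $L^2$ norm also shows that $\varphi$ is Lipschitz. By induction, $\hat\theta_l=\theta_l+O(\varepsilon)$ and $\langle h^l,h'^l\rangle=\cos\theta_l+O(\varepsilon)$. Hoeffding's inequality then gives
$$\kappa^2\operatorname{tr}(D^lD'^l)=1-\theta_{l-1}/\pi+O(\varepsilon).$$

*Backward pass.* We claim that
$$\langle b^l,b'^l\rangle=\kappa^2\operatorname{tr}(D^lD'^l)\,\langle b^{l+1},b'^{l+1}\rangle+O(\varepsilon).$$
For $l=L$ this is Bernstein's inequality in $a$. For $l<L$, let $\Pi$ be the projection onto the span of $h^l,h'^l$. Put $\tilde W=W^{l+1}(I-\Pi)+W'\Pi$, where $W'$ is an independent standard Gaussian matrix. Condition on $W^{l+1}\Pi$ and on all other layers. This fixes $D^l,D'^l,b^{l+1},b'^{l+1}$ and leaves $\tilde W$ standard Gaussian. We have
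$$q^l=\tilde W^\top b^{l+1}+\Pi q^l-\Pi\tilde W^\top b^{l+1}.$$
Since $\Pi$ has rank at most two, the last two terms have norm $O(\sqrt k)$. For $\Pi q^l$ this follows from Lemma A.1, and for the other term from $\|b^{l+1}\|\le C$. Thus $b^l$ is within $C\varepsilon$ of $\kappa D^l\tilde W^\top b^{l+1}$, and likewise for $b'^l$. Bernstein's inequality over the columns of $\tilde W$ proves the claim.

The first assertion now follows from $\hat\Theta^l=\langle b^l,b'^l\rangle\langle h^{l-1},h'^{l-1}\rangle$. The second follows by integrating the tail, because the kernels are bounded on $\Omega$. ∎

## B Linearization near a Kernel Trajectory

Fix $0<P\le\sqrt m$ and $x\in\mathcal X$. Consider all decompositions
$$w=w_0+u+e,\qquad u=\operatorname{av}_i\alpha_i\Phi_i,\qquad|\alpha_i|\le P,\qquad\|\Delta w\|\le P.$$
Put $\operatorname{Rem}(x)=F(w,x)-F(w_0,x)-\langle\Phi(x),\Delta w\rangle$. We construct a number $Z=Z_P(x)$, which does not depend on the decomposition, such that
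$$|\operatorname{Rem}(x)|\le\frac{C_0X}P,\qquad\|G-\Phi(x)\|\le\frac{C_0\sqrt X}P\ \text{ for all }G\in\partial F(w,x),\qquad X:=Z+\|e\|^2. \tag{7}$$
Here $C_0$ depends only on $L$. The proofs also show that, when $a=a_0$, only the hidden part of $e$ has to be counted in $X$.

Let $E^l$ denote the blocks of $e$, and set
$$p^l=p^l[u],\qquad\xi^l=\Delta z^l-p^l,\qquad r^l=\sigma(z^l)-\sigma(z_0^l)-D_0^l\Delta z^l.$$
Then $\Delta h^l=\kappa(D_0^l\Delta z^l+r^l)$ and $\Delta z^{l+1}=W_0^{l+1}\Delta h^l+\Delta W^{l+1}h_0^l+\Delta W^{l+1}\Delta h^l$. Subtracting $p^{l+1}$ gives
$$\xi^1=E^1x,\qquad\xi^{l+1}=\kappa W_0^{l+1}(D_0^l\xi^l+r^l)+E^{l+1}h_0^l+\Delta W^{l+1}\Delta h^l. \tag{8}$$
Pairing $\Delta z^{l+1}$ with $b_0^{l+1}$ and telescoping, with $z^{L+1}=F$, gives
$$\operatorname{Rem}(x)=\sum_{l=1}^L\Big(\kappa\langle q_0^l,r^l\rangle+\langle b_0^{l+1},\Delta W^{l+1}\Delta h^l\rangle\Big). \tag{9}$$
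On $\Omega$ we have $\|\Delta W^{l+1}\Delta h^l\|\le CP^2/\sqrt m$ by (6). Finally,
$$\Delta b^l=\kappa(D^l-D_0^l)q_0^l+\kappa D^l\big((W^{l+1})^\top\Delta b^{l+1}+(\Delta W^{l+1})^\top b_0^{l+1}\big).$$
Backward induction and (6) therefore show that every output $G$ of backpropagation satisfies
$$\|G-\Phi(x)\|\le C\sum_l\kappa\|(D^l-D_0^l)q_0^l\|+CP/\sqrt m. \tag{10}$$
It suffices to prove (7) for these $G$, since the bound passes to their convex hull.

### B.1 ReLU Activation

**Lemma B.1.** *For ReLU there is a random variable $Z_P(x)\ge P^3/\sqrt m$ such that (7) holds on $\Omega$ and, for all $k\ge1$,*
$$\|\mathbf 1_\Omega Z_P(x)\|_{L^k}\le C\Big(\frac{P^3k^{3/2}}{\sqrt m}+\frac{P^2k^2}m\Big).$$

*Proof.* Define
$$\psi_j^l=P\Big(\operatorname{av}_i\big|p_j^l[\Phi_i]\big|+\kappa|q_{0,j}^l|\Big),\qquad Z=\frac{P^3}{\sqrt m}+\sum_{l=1}^L\sum_{j=1}^m(\psi_j^l)^2\,\mathbf 1\{|z_{0,j}^l|\le2\psi_j^l\}.$$
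Then $|p_j^l|\le\psi_j^l$ for every admissible choice of the $\alpha_i$. Since $P\le\sqrt m$, we also have $P^2/\sqrt m\le\min(\sqrt Z,Z/P)$.

*Proof of (7).* In layer $l$ let $S=\{j:|z_{0,j}^l|\le|\Delta z_j^l|\}$. Outside $S$ the activation pattern is unchanged, so $r^l$ and $D^l-D_0^l$ vanish there. On $S$ we have $|r_j^l|\le|\Delta z_j^l|$.

For $j\in S$, either $|\Delta z_j^l|\le2|\xi_j^l|$, or $|z_{0,j}^l|\le|\Delta z_j^l|\le2\psi_j^l$. Hence
$$\|r^l\|^2\le\|\Delta z_S^l\|^2\le4Z+4\|\xi^l\|^2.$$
By (8), $\|\xi^1\|\le\|e\|$ and $\|\xi^{l+1}\|\le C(\|\xi^l\|+\sqrt X)$. It follows that $\|r^l\|\le\|\Delta z_S^l\|\le C\sqrt X$ in every layer.

Again for $j\in S$, either $|z_{0,j}^l|\le2\psi_j^l$, or $\psi_j^l\le|z_{0,j}^l|\le|\Delta z_j^l|$. Therefore
$$P^2\kappa^2\|q_{0,S}^l\|^2\le\|\psi_S^l\|^2\le Z+\|\Delta z_S^l\|^2\le CX.$$
Inserting these two bounds in (9) and (10) gives (7).

*Moments.* Condition on hidden weights in $\Omega_h$. By Lemma A.1 and Minkowski's inequality, $\psi_j^l$ has conditional $L^{4k}$ norm at most $\tau:=CP\sqrt{k/m}$. We have $\psi^2\mathbf 1\{|z|\le2\psi\}\le\min(\psi^2,4\psi^4/z^2)$. Thus the double sum in $Z$ has conditional $L^k$ norm at most
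$$4\tau^2\sum_lN_l,\qquad N_l=\sum_j\min\big(1,\tau^2/(z_{0,j}^l)^2\big).$$
Given the earlier layers, with $\|h_0^{l-1}\|\ge1/2$, the $z_{0,j}^l$ are independent and have density at most one. The summands of $N_l$ then lie in $[0,1]$ and have mean at most $4\tau$, so the conditional expectation of $\mathrm e^{N_l}$ is at most $\mathrm e^{8m\tau}$. This gives $\|\mathbf 1_{\Omega_h}N_l\|_{L^k}\le C(m\tau+k)$, and the moment bound follows. ∎

### B.2 Smooth Activations

**Lemma B.2.** *Let $\sigma$ be smooth, $1\le P\le\sqrt m$ and $\Lambda=\log(nm/\delta)\ge1$. On $\Omega$, outside an event of probability at most $\delta/2$, (7) holds for all $x\in\mathcal X$ with $Z=P^4\Lambda^{3/2}/m$.*

*Proof.* Condition on hidden weights in $\Omega_h$. For each $x$ and $l$ define
$$T_{ii'}=\frac\kappa2\sum_j\sigma''(z_{0,j}^l)\,q_{0,j}^l\,p_j^l[\Phi_i]\,p_j^l[\Phi_{i'}],\qquad T'_{ii'}=\kappa\big\langle h_0^l(x_i),D_0^l\,p^l[\Phi_{i'}]\big\rangle.$$
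By Lemma A.1, $T'_{ii'}$ is a centered Gaussian variable of variance at most $C/m^2$.

The variable $T_{ii'}$ is a homogeneous cubic in $a_0$, so it has mean zero. Its gradient in $a_0$ is a sum of three terms. Each is a matrix of norm $O(m^{-1/2})$ applied to a vector whose $m$ coordinates have second moment $O(m^{-2})$. The Gaussian Poincaré inequality gives $\mathbb ET_{ii'}^2\le C/m^2$.

A Gaussian polynomial of degree three satisfies $\|T\|_{L^k}\le(k-1)^{3/2}\|T\|_{L^2}$ for $k\ge2$ [23]. By a union bound, outside an event of probability $\delta/2$ we have, for all indices,
$$|T_{ii'}|+|T'_{ii'}|\le C\Lambda^{3/2}/m,\qquad\kappa\|q_0^l\|_\infty+\|p^l[\Phi_i]\|_\infty\le C\sqrt{\Lambda/m}.$$

Put $\tau=P\sqrt{\Lambda/m}$, so that $P\tau\le\sqrt Z$. Since $\kappa\|(D^l-D_0^l)q_0^l\|\le\kappa\|q_0^l\|_\infty\|\Delta z^l\|\le C\tau$, the second bound in (7) follows from (10).

For the first bound, note that $\|p^l\|_\infty\le C\tau$ and $\|p^l\|+\|\xi^l\|\le CP$. From $|r_j^l|\le(p_j^l)^2+2|\xi_j^l|$ and (8) we obtain $\|\xi^l\|+\|r^l\|\le C\sqrt X$ by induction. Taylor's formula gives
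$$\sum_j\big|r_j^l-\tfrac12\sigma''(z_{0,j}^l)(p_j^l)^2\big|\le\sum_j\Big(|p_j^l|^3+|\xi_j^l|\,(|p_j^l|+|\xi_j^l|)\Big)\le CP\sqrt X.$$
We also have $\|\Delta W^{l+1}\Delta h^l-\kappa U^{l+1}D_0^lp^l\|\le CP\sqrt{X/m}$. (If $a=a_0$, the last inner product in (9) vanishes for $l=L$, and this estimate is not needed there.) Up to an error $C\tau\sqrt X\le CX/P$, the $l$th term of (9) therefore equals
$$\operatorname{av}_i\operatorname{av}_{i'}\alpha_i\alpha_{i'}\Big(T_{ii'}+\langle b_0^{l+1}(x),b_0^{l+1}(x_i)\rangle\,T'_{ii'}\Big).$$
The absolute value of this expression is at most $CP^2\Lambda^{3/2}/m\le CZ/P$. ∎

## C Proofs of Theorems 3.1 and 3.3 and Corollary 4.1

**The comparison.** Work on $\Omega$. As long as $\|\Delta w_t\|\le\sqrt m$, equations (3) and (6) give $\|\Delta w_t\|\le CR$. Take $P=C_1R$, where $C_1$ exceeds both this constant and $6C_0$. The width assumption gives $P<\sqrt m$, so by continuity $\|\Delta w_t\|\le P$ for all $t$.

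Let $e_t=\Delta w_t-\operatorname{av}_i\alpha_i(t)\Phi_i$, with $\alpha_i$ as in (2), and suppose that (7) holds on $\mathcal X$. Define
$$\epsilon(x)=\operatorname{av}_i|\hat\Theta-K|(x,x_i),\qquad Y=\operatorname{av}_i\big(Z_P(x_i)+4R^2\epsilon(x_i)\big).$$
The definitions give
$$\big|f_t(x)-g_t(x)-\langle\Phi(x),e_t\rangle\big|\le|\operatorname{Rem}(x)|+R\epsilon(x), \tag{11}$$
$$\dot e_t=-\lambda e_t-\operatorname{av}_i\big[(s_i-\bar s_i)\Phi_i+s_i(G_i-\Phi_i)\big]. \tag{12}$$
By convexity, $(s_i-\bar s_i)(f_t(x_i)-g_t(x_i))\ge0$. Together with (11) and (7), this yields
$$\begin{aligned}\langle e_t,\dot e_t\rangle&\le-\lambda\|e_t\|^2+\rho\operatorname{av}_i\big[2|\operatorname{Rem}(x_i)|+2R\epsilon(x_i)+\|G_i-\Phi_i\|\,\|e_t\|\big]\\&\le-\lambda\|e_t\|^2+\frac{3C_0\rho}P\big(\operatorname{av}_iZ_P(x_i)+\|e_t\|^2\big)+2\rho R\operatorname{av}_i\epsilon(x_i)\\&\le\frac\lambda2\big(Y-\|e_t\|^2\big).\end{aligned} \tag{13}$$
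Since $e_0=0$, we conclude that
$$\sup_{t\ge0}\|e_t\|^2\le Y. \tag{14}$$
By (6) and (7), $|\operatorname{Rem}(x)|\le C\min(P,X/P)\le C\sqrt X$. Hence (11) gives
$$\sup_{t\ge0}|f_t(x)-g_t(x)|\le C\sqrt{Y+Z_P(x)}+R\epsilon(x). \tag{15}$$

**Proof of Theorem 3.1.** Let $k=\log(2/\delta)\le m$. By Lemmas A.2 and B.1 and Minkowski's inequality, the right side of (15), multiplied by $\mathbf 1_\Omega$, has $L^k$ norm at most $C(R+R^{3/2})k^{3/4}m^{-1/4}$. By Markov's inequality it exceeds $\mathrm e$ times this value with probability at most $\delta/2$. Also $\mathbb P(\Omega^c)\le\delta/2$. This proves the bound for the flows.

For subgradient descent, the bounds $|\alpha_i|\le R$ and $\|\Delta w_t\|\le P$ follow by induction. We have $e_{t+1}=e_t+\eta V_t$, where $V_t$ is the right side of (12) and $\|V_t\|\le C\rho$. The computation (13) gives
$$\|e_{t+1}\|^2\le(1-\eta\lambda)\|e_t\|^2+\eta\lambda Y+C\eta^2\rho^2.$$
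Thus (14) and (15) hold with $Y+C\eta\lambda R^2$ in place of $Y$. ∎

**Proof of Theorem 3.3.** Here $\epsilon=0$. Insert the value of $Z$ from Lemma B.2 in (15). ∎

**Proof of Corollary 4.1.** Take a $1/m$-net of the unit sphere with at most $(3m)^d$ points. Apply Theorem 3.1 at each of them with failure probability $\delta/(2(3m)^d)$. Since $d\le m$, we have $\|W_0^1\|_{\rm op}\le3\sqrt m$ with probability at least $1-\delta/2$. Then $f_t$ is $C$-Lipschitz in $x$, because $\|\Delta w_t\|\le\sqrt m$. By (1) and (2), $g_t$ is $CR$-Lipschitz on the sphere. This extends the bound to the sphere, and homogeneity extends it to the ball. ∎

## D Proof of Theorem 3.2

### D.1 The Data and the Limiting SVM

For unit vectors write $\Theta(x,x')=\vartheta(\langle x,x'\rangle)$. Regard the factors in (1) as functions of the inner product. Each is smooth near $0$, nonnegative at $0$, and has positive derivative there, because $\varphi'>0$ on $(0,\pi)$. Only $\cos\theta_0$ vanishes at $0$. Consequently every $\Theta^l$ has positive derivative at $0$, and $0<\vartheta(0)\le\vartheta(1)$.

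Let $N=\lceil\sqrt m\rceil$, let $v_0,\dots,v_N$ be orthonormal, and put
$$\mu=\frac{\vartheta(0)}{2\vartheta(1)},\qquad\lambda=\frac{\mu\vartheta(0)B^2}4,\qquad x_*=\frac1{\sqrt N}\sum_{j=1}^Nv_j.$$
For each $j=1,\dots,N$ the data set contains the four samples
$$(\mu Bv_0,+1),\qquad(Bv_j,+1),\qquad(-Bv_j,+1),\qquad(-Bv_j,-1).$$
After the inputs are normalized, their losses are $(1-\mu Bz)_+$, $(1-Bz)_+$, $(1-Bz)_+$ and $(1+Bz)_+$. Thus $R=B/\lambda$, which is small when $B$ is large. The constants $C,c$ below do not depend on $B$. We first choose $B$ large, and then take $m$ large.

The limiting SVM is $g_*=\frac14\mu R\,\Theta(\cdot,v_0)$. Indeed, $\mu Bg_*(v_0)=1/2$ and $Bg_*(\pm v_j)=1$. The numbers $-\mu B,\,0,\,-B,\,B$ are therefore subgradients of the four losses, and they satisfy the optimality condition $\lambda g_*=-\operatorname{av}_i\bar s_i\Theta(\cdot,x_i)$. Since $g_t\to g_*$ and $g_*(x_*)=g_*(-x_*)$, it suffices to prove that
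$$\liminf_{t\to\infty}\big(f_t(x_*)-f_t(-x_*)\big)\ge cRm^{-1/4}. \tag{16}$$
Put $\Psi_j=\Phi(v_j)-\Phi(-v_j)$ and $\Psi_*=\Phi(x_*)-\Phi(-x_*)$.

### D.2 Fluctuations of the Kernel

**Lemma D.1.** *There is $\gamma>0$, depending only on $L$, such that for large $m$ the following holds with probability at least $0.99$. At least $\gamma N$ indices $j$ satisfy $\langle\Psi_j,\Phi(v_0)\rangle\le-m^{-1/2}$.*

*Proof.* Let $\mathcal F$ be generated by $W_0^1v_0$ and all later layers. The kernels $\hat\Theta^l$ with $l\ge2$ depend on their inputs only through the first-layer preactivations. Hence there is an $\mathcal F$-measurable function $\Gamma$ with
$$\sum_{l\ge2}\big(\hat\Theta^l(x,v_0)-\hat\Theta^l(-x,v_0)\big)=\Gamma(W_0^1x).$$
The kernel $\hat\Theta^1$ vanishes on orthogonal inputs, so $\langle\Psi_j,\Phi(v_0)\rangle=\Gamma(W_0^1v_j)$. Given $\mathcal F$, the vectors $W_0^1v_j$, $j\ge1$, are independent and standard Gaussian. Let $\mathcal A=\{\Gamma\le-m^{-1/2}\}\subset\mathbb R^m$.

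Consider $x=v_1-Mv_0/\sqrt m$. By Lemma A.2, homogeneity and the positive derivatives noted above, for large $m$ we have $\Gamma(W_0^1x)\le(C-cM)/\sqrt m$ with probability at least $0.999$. Fix $M$ with $C-cM\le-1$. By Markov's inequality, with probability at least $0.997$ we have both
$$\mathbb P(W_0^1x\in\mathcal A\mid\mathcal F)\ge\tfrac12\qquad\text{and}\qquad\|W_0^1v_0\|\le3\sqrt m.$$
On this event the conditional law of $W_0^1x$ is $\mathcal N(\nu,I)$ with $\|\nu\|\le3M$. Its density with respect to $\mathcal N(0,I)$ has second moment $\mathrm e^{\|\nu\|^2}$. By Cauchy–Schwarz, $\mathcal A$ has standard Gaussian measure at least $2\gamma:=\frac14\mathrm e^{-9M^2}$. Hoeffding's inequality, applied conditionally on $\mathcal F$, completes the proof. ∎

For large $m$, with probability at least $0.9$, the event $\Omega$, the conclusion of Lemma D.1 and the following three properties all hold.

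**(i)** There is $t_0$ such that $|f_t-g_*|\le1/(4B)$ at $v_0$ and at all $\pm v_j$ for $t\ge t_0$. This follows from $g_t\to g_*$, Theorem 3.1 with $\delta=1/m$, and a union bound over $2N+1$ points.

**(ii)** For all $t$,
$$\operatorname{av}_i|\operatorname{Rem}(x_i)|+|\operatorname{Rem}(\pm x_*)|\le CR^{4/3}m^{-1/2},\qquad\operatorname{av}_i\|G_i-\Phi_i\|\le CR^{1/3}m^{-1/4}.$$
To see this, apply Lemma B.1 a second time, with $P'=R^{2/3}$. This is admissible because $P'\ge C_1R$ for small $R$. For large $m$, the variables $\mathbf 1_\Omega Y$ and $\mathbf 1_\Omega Z_{P'}(x)$ have expectation at most $CR^2/\sqrt m$. By Markov's inequality,
$$Y+\operatorname{av}_iZ_{P'}(x_i)+Z_{P'}(x_*)+Z_{P'}(-x_*)\le CR^2/\sqrt m$$
on $\Omega$, outside an event of probability $0.01$. Now use (14), and (7) with $P'$ in place of $P$.

**(iii)** The $N\times N$ matrices $A^\pm_{jj'}=\langle\Psi_j,\Phi(\pm v_{j'})\rangle$ have operator norm at most $C$. Moreover, with $\varpi=\vartheta(N^{-1/2})-\vartheta(-N^{-1/2})\ge cm^{-1/4}$,
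$$|\langle\Psi_*,\Phi(v_0)\rangle|+\frac1N\sum_{j,\pm}\big|\langle\Psi_*,\pm\Phi(\pm v_j)\rangle-\varpi\big|\le Cm^{-1/2}.$$
Both claims follow from Lemma A.2 and Markov's inequality, outside an event of probability $0.01$. For the first, note that replacing $\hat\Theta$ by $\Theta$ turns $A^\pm$ into a bounded diagonal matrix. On $\Omega$, the expected squared Frobenius norm of the difference is at most $CN^2/m\le C$.

### D.3 The Coefficients Move

Let $t\ge t_0$. By (i), the subgradient at $v_0$ is $-\mu B$, and the subgradient of each negative sample is $B$. Write the subgradient at $v_j$ as $-B\chi_j^+$, and the sum of the two subgradients at $-v_j$ as $B\chi_j^-$. Then $\chi_j^\pm\in[0,1]$. Moreover, $\chi_j^+=1$ if $f_t(v_j)<1/B$, and $\chi_j^-=1$ if $f_t(-v_j)>1/B$. Hence
$$f_t(v_j)<f_t(-v_j)\quad\Longrightarrow\quad\chi_j^++\chi_j^-\ge1. \tag{17}$$

Let $\dot\beta_j^\pm=\lambda(\chi_j^\pm-\beta_j^\pm)$ with $\beta_j^\pm(t_0)=0$, so that $\beta_j^\pm\in[0,1]$. Put $\bar\beta=\frac1N\sum_j(\beta_j^++\beta_j^-)$, and define $\zeta_t$ by
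$$\Delta w_t=\frac{\mu R}4\Phi(v_0)+\frac R{4N}\sum_j\big(\beta_j^+\Phi(v_j)-\beta_j^-\Phi(-v_j)\big)+\zeta_t. \tag{18}$$
Equation (3) gives $\dot\zeta_t=-\lambda\zeta_t-\operatorname{av}_is_i(G_i-\Phi_i)$. By (ii), $\|\zeta_t\|\le CR^{4/3}m^{-1/4}$ for all large $t$. We consider only such $t$ from now on.

Pair (18) with $\Psi_j$. The Gram matrix of the $\Psi_j$ is $A^+-A^-$, so $\sum_j\langle\Psi_j,\zeta_t\rangle^2\le C\|\zeta_t\|^2$. Also $\|A^+\beta^+-A^-\beta^-\|^2\le CN\bar\beta$. With Cauchy–Schwarz, (ii) and $N\ge\sqrt m$, we obtain
$$\frac1N\sum_j\Big|f_t(v_j)-f_t(-v_j)-\frac{\mu R}4\langle\Psi_j,\Phi(v_0)\rangle\Big|\le\frac{C_2R}{\sqrt m}\Big(\sqrt{\bar\beta}+R^{1/3}\Big), \tag{19}$$
where $C_2$ depends only on $L$.

Choose $\beta_0\in(0,\gamma/4]$ with $C_2\sqrt{\beta_0}\le\mu\gamma/16$, and take $B$ so large that $C_2R^{1/3}\le\mu\gamma/16$. Suppose that $\bar\beta(t)\le\beta_0$. Then at most $\gamma N/2$ summands in (19) are as large as $\mu R/(4\sqrt m)$. By Lemma D.1, at least $\gamma N/2$ indices satisfy $f_t(v_j)<f_t(-v_j)$. By (17),
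$$\dot{\bar\beta}\ge\lambda(\gamma/2-\bar\beta)\ge\lambda\gamma/4.$$
It follows that $\bar\beta(t)\ge\beta_0$ for all sufficiently large $t$.

Finally, pair (18) with $\Psi_*$. By (ii) and (iii), for all large $t$,
$$f_t(x_*)-f_t(-x_*)\ge\tfrac14R\beta_0\varpi-CR^{4/3}m^{-1/4}-CRm^{-1/2}.$$
The first term is at least $cRm^{-1/4}$, with $c$ independent of $B$. Enlarging $B$, and then $m$, gives (16). ∎

## E Proof of Theorem 3.4

### E.1 A Priori Bounds and the Error Equations

Work on $\Omega$. Put $\omega=\mathrm e^{-\lambda t}$ and $\tilde a=a_t-\omega a_0$. The hidden part of $G_i$ has the form $J_ia_t$ for a linear map $J_i$, and $J_ia_0$ is the hidden part of an element of $\partial F((W_t,a_0),x_i)$. The flow reads
$$\dot{\tilde a}=-\lambda\tilde a-\operatorname{av}_is_ih^L(x_i),\qquad\dot W=-\operatorname{av}_is_iJ_i(\omega a_0+\tilde a).$$
As long as $\|\Delta W\|\le\sqrt m$, (6) gives $\|J_i\|_{\rm op}\le C/\sqrt m$, and hence
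$$\|\tilde a\|\le CR,\qquad\|\Delta W_t\|\le Q_t:=CR\big(1+R\lambda t/\sqrt m\big).$$
For $\lambda t\le cm/R^2$ we have $Q_t<\sqrt m$, so these bounds hold on this whole interval.

Let $\dot\alpha_i=-\lambda\alpha_i-\bar s_i$ and $\dot\beta_i=-\omega\bar s_i$, both started at zero. Then $|\alpha_i|,|\beta_i|\le R$, and (5) gives
$$g_t=\omega f_0+\operatorname{av}_i\alpha_i\Sigma(\cdot,x_i)+\omega\operatorname{av}_i\beta_iH(\cdot,x_i). \tag{20}$$
Split $\Phi=(\Phi^h,\phi)$ into its hidden part and $\phi=h_0^L$. Define
$$e^h=\Delta W-\operatorname{av}_i\beta_i\Phi_i^h,\qquad e^a=\tilde a-\operatorname{av}_i\alpha_i\phi_i.$$
Then $\|e^h\|\le CQ_t$, $\|e^a\|\le CR$, and
$$\begin{aligned}\dot e^h&=-\operatorname{av}_i\big[\omega(s_i-\bar s_i)\Phi_i^h+\omega s_i(J_ia_0-\Phi_i^h)+s_iJ_i\tilde a\big],\\ \dot e^a&=-\lambda e^a-\operatorname{av}_i\big[(s_i-\bar s_i)\phi_i+s_i\Delta h^L(x_i)\big].\end{aligned} \tag{21}$$

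In this appendix let $\epsilon(x)=\operatorname{av}_i\sum_l|\hat\Theta^l-\Theta^l|(x,x_i)$, and evaluate $\operatorname{Rem}$ at $(W_t,a_0)$. Since $f_t=\omega F((W_t,a_0),\cdot)+\langle\tilde a,h^L\rangle$, subtracting (20) gives
$$\big|f_t(x)-g_t(x)-\omega\langle\Phi^h(x),e^h\rangle-\langle\phi(x),e^a\rangle\big|\le\omega|\operatorname{Rem}(x)|+\frac{CRQ_t}{\sqrt m}+R\epsilon(x). \tag{22}$$

### E.2 The Finite-Width Bound

**Times with $\lambda t\le\log m$.** The width assumption gives $Q_t\le P:=C_1R\le\sqrt m$ for a suitable constant $C_1\ge1$. Define $Y$ as in Appendix C, and note that $Y\ge R^3/\sqrt m$. Lemma B.1 applies at $(W_t,a_0)$, with coefficients $\beta_i$ and $X=Z_P(x)+\|e^h\|^2$.

Put $V=\|e^h\|^2+\|e^a\|^2$. By (21), the factor of $s_i-\bar s_i$ in $-\frac12\dot V$ is $\omega\langle\Phi_i^h,e^h\rangle+\langle\phi_i,e^a\rangle$, which is the expression appearing in (22). Monotonicity and (7) therefore give
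$$\dot V\le C\rho\Big(\frac\omega P\big(\operatorname{av}_iZ_P(x_i)+V\big)+\frac{R^2}{\sqrt m}+R\operatorname{av}_i\epsilon(x_i)\Big)\le C\lambda(\omega V+Y).$$
Since $V(0)=0$ and $\int_0^\infty\lambda\omega\,dt=1$, Grönwall's inequality yields $V\le CY\log m$. As in Appendix C, $|\operatorname{Rem}(x)|\le C\sqrt{Z_P(x)+V}$.

**Times with $\log m\le\lambda t\le cm/R^2$.** Now $\omega\le1/m$, and $|\operatorname{Rem}(x)|+|\langle\Phi^h(x),e^h\rangle|\le CQ_t$ by (6). Both terms of (22) that contain $\omega$ are thus absorbed in $CRQ_t/\sqrt m$. Monotonicity and the second equation of (21) give
$$\frac d{dt}\|e^a\|^2\le-2\lambda\|e^a\|^2+C\lambda R^2\Big(\frac{Q_t}{\sqrt m}+\operatorname{av}_i\epsilon(x_i)\Big).$$
Since $Q_t$ is increasing, it follows that $\|e^a\|^2\le CY\log m+CR^4\lambda t/m$.

In both ranges, (22) now gives
$$|f_t(x)-g_t(x)|\le C\sqrt{Y\log m+Z_P(x)}+R\epsilon(x)+CR^2\sqrt{\lambda t/m}.$$
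Here we absorbed $RQ_t/\sqrt m$ by using $R^2/\sqrt m\le\sqrt Y$ and $R^3\lambda t/m\le R^2\sqrt{\lambda t/m}$. The moment argument in the proof of Theorem 3.1 then gives the stated bound.

### E.3 Convergence to the NNGP Kernel Machine

Let $\bar g_t=\operatorname{av}_i\alpha_i\Sigma(\cdot,x_i)$. By (20), $|g_t(x)-\bar g_t(x)|\le\omega(|f_0(x)|+LR)$. The minimizer satisfies $\lambda g_*^\Sigma=-\operatorname{av}_is_i^*\Sigma(\cdot,x_i)$ with $s_i^*\in\partial\ell_i(g_*^\Sigma(x_i))$. Monotonicity, applied to $\bar s_i$ and $s_i^*$, gives
$$\frac d{dt}\|\bar g_t-g_*^\Sigma\|_\Sigma^2\le-2\lambda\|\bar g_t-g_*^\Sigma\|_\Sigma^2+4\rho\,\omega\big(\operatorname{av}_i|f_0(x_i)|+LR\big).$$
Since $\mathbb Ef_0(x)^2=1$ for unit $x$, we get $g_t(x)-g_*^\Sigma(x)=O(\mathrm e^{-\lambda t/2})$ in probability, uniformly in $m$. Together with the finite-width bound, this proves the second assertion. ∎
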